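# Diverse Rule Sets with the Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of decision rules is easier to read when its rules rarely apply to the same record. Zhang and Gionis model this goal by selecting $k$ rules that maximize discriminative quality plus Jaccard diversity, and they obtain half of the optimum over a set of candidate rules. The strongest guarantee we know for this objective, which follows from work on distances of negative type, is $1-2/k$.

We determine the optimal ratio. A deterministic polynomial-time algorithm achieves $1-1/k$, and for every fixed $\delta>0$ it is NP-hard to achieve $1-(1-\delta)/k$. On $N$ candidates, a fast variant reaches $1-1/k-\varepsilon$ with $O(Nk/\varepsilon)$ distance evaluations. We also obtain ratio $1-\varepsilon$ in time $N^{\lceil 1/(4\varepsilon)\rceil}$ times a polynomial, and show that this exponent is optimal up to a constant factor under Gap-ETH. The ratio $1-1/k$ extends to every distance of negative type and every matroid of rank $k$, which settles the integrality gap of the standard concave relaxation.

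## 1 Introduction

Rule sets are a common choice when a person has to inspect the decisions of a classifier. Their appeal fades when several rules fire on one record, and for this reason Lakkaraju et al. [19] treat small overlap as a requirement for interpretability.

Zhang and Gionis [23] express this requirement as Max-Sum diversification. They look for a set $S$ of at most $k$ rules maximizing $F(S)=Q(S)+\lambda d(S)$, where $Q$ adds up the qualities of the rules and $d$ adds up the Jaccard distances between their covers. Their method samples a candidate set and runs the greedy algorithm of Borodin et al. [5] on it. Their main guarantee [23, Theorem 2] is a 2-approximation over the sampled candidates. We write ratios as numbers below one, so this is ratio $1/2$.

For general metrics $1/2$ is believed to be optimal. The Jaccard distance, however, is of negative type. For such distances Cevallos, Eisenbrand and Zenklusen [8, 9, 10] obtain ratios tending to one, the best being $1-2/k$. These results leave open how quickly the ratio can tend to one, and whether ratio $1-\varepsilon$ is possible in time $f(\varepsilon)$ times a polynomial. We answer both questions. Table 1 gives the comparison.

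| Source | Ratio | Time |
|---|---|---|
| Greedy [23] | $1/2$ | polynomial |
| Convex programming [8] | $1-(4+2\ln k)/k$ | polynomial |
| Local search [10] | $1-2/k$ | $O(Nk^2\log k)$ |
| **Theorem 2(b)** | $1-(1+\eta)/k$ | $O(Nk^2/\eta)$ |
| **Theorem 2(a)** | $1-1/k$ | polynomial |
| **Proposition 3** | $1-(1-\delta)/k$ | NP-hard |

*Table 1: Selecting $k$ distinct rules out of $N$ candidates, for $\eta,\delta\in(0,1)$. A distance evaluation counts as one step.*

Our algorithm is again greedy. It scores a partial solution together with a fractional completion of it, and discounts the diversity inside the completion by $1-1/s$, where $s$ is the number of rules still missing. We show that some rule can always be added without lowering this score. The entire loss is therefore the initial discount $1-1/k$.

We prove the following.

- A deterministic polynomial-time algorithm returns $S$ with $F(S)\ge Q(O)+(1-1/k)\lambda d(O)$ for every feasible $O$. A variant that loses a further factor $1-\varepsilon$ takes time linear in $N$ (Theorem 2).
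- The coefficient of $1/k$ is optimal unless P = NP (Proposition 3). The restriction to a candidate set is also necessary (Proposition 4).
- Ratio $1-\varepsilon$ is achievable in time $N^{\lceil1/(4\varepsilon)\rceil}$ times a polynomial (Theorem 3). Under Gap-ETH, no exponent $o(1/\varepsilon)$ is possible (Proposition 3).
- The guarantee $1-1/k$ holds under any matroid constraint, such as a separate budget for each class (Theorem 4).

Section 2 reviews earlier work and Section 3 sets up the problem. Lower bounds are in Section 4, algorithms are in Section 5, and Section 6 concludes.

## 2 Related work

**Diversification.** Gollapudi and Sharma [16] combine dispersion with an additive quality term. Borodin et al. [5] obtain ratio $1/2$ for metrics with monotone submodular quality and show that it is tight under the planted clique assumption. Abboud et al. [1] give a quasi-polynomial approximation scheme for dispersion in general metrics.

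**Distances of negative type.** Cevallos et al. [8] introduce the concave relaxation on which we build. They round it with ratio $1-(4+2\ln k)/k$, and give an example on which no rounding does better than $1-1/k$. They later obtain $1-4/k-\varepsilon$ by local search, with additive quality and a matroid constraint [9].

The journal version [10] gives $1-2/k$ for dispersion in metrics of negative type under a cardinality constraint; see also [17, Theorem 4]. This covers our objective through the substitution $d'(i,j)=\lambda d(i,j)+(q_i+q_j)/(k-1)$, $i\ne j$, of [16]. Together with exhaustive search for small $k$, it gives an approximation scheme with exponent about $2/\varepsilon$.

Hanaka et al. [17] obtain $(1-\varepsilon)(1-1/k)$ for weighted Hamming distances when the same solution may be selected repeatedly. For distinct solutions, which a rule set requires, their ratio is $\max(1-2/k,1/2)$.

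**Sampling without replacement.** Our update of the fractional solution is the one in Brewer's draw-by-draw sampling procedure [6]. The inequality behind it is a deterministic counterpart of a phenomenon known in survey statistics: suitable designs without replacement have no more variance than sampling with replacement. Gabler [15] proves this for Sampford's design, and his result could also be used for randomized rounding under a cardinality constraint. We are not aware of an earlier application to diversification. For matroids, our analysis uses maximum-entropy distributions, as in [4], and the log-concavity theorem of Anari, Oveis Gharan and Vinzant [2].

**Hardness results.** Exact optimization for distances of negative type is NP-hard [8]. We know of no earlier lower bound of the form $1-c/k$. Our reduction starts from Label Cover [3, 13, 22] and its parameterized version [21]. The idea of placing complementary sets at the two ends of an edge comes from the set-cover reduction of Lund and Yannakakis [20].

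## 3 Problem formulation

A dataset $\mathcal D$ is a list of $n$ labeled records, each a subset of a set $I$ of items. A rule $r$ has a body, which is a subset of $I$, and a head, which is a label. Its cover $\mathcal D(r)$ consists of the records containing its body. A subscript $y$ restricts a set of records to those with label $y$.

**Quality.** Following [23], a rule $r$ with head $y$ has quality
$$q_r=\sqrt{|\mathcal D_y(r)|}\;\mathrm{KL}\big(P_{\mathcal D(r)}\,\|\,P_{\mathcal D}\big)$$
if $\mathcal D(r)$ is nonempty and $y$ has a larger share in $\mathcal D(r)$ than in $\mathcal D$. Otherwise $q_r=0$. Here $P$ denotes the distribution of labels, and logarithms are natural. We put $Q(S)=\sum_{r\in S}q_r$. Our algorithms need only that the qualities are nonnegative, and we assume they are supplied as rational numbers.

**Diversity.** The distance between rules $i$ and $j$ is
$$d(i,j)=\frac{|\mathcal D(i)\,\triangle\,\mathcal D(j)|}{|\mathcal D(i)\cup\mathcal D(j)|},$$
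and is zero if both covers are empty. The diversity $d(S)$ is the sum of $d(i,j)$ over unordered pairs in $S$.

**Problem definition.** We study the selection problem to which the guarantee of [23] refers.

**Problem 1.** *Given a dataset, a set $\mathcal C$ of $N$ candidate rules, a budget $2\le k\le N$ and a rational $\lambda\ge0$, find $S\subseteq\mathcal C$ with $|S|\le k$ that maximizes $F(S)=Q(S)+\lambda d(S)$.*

We write $L$ for the input size. Both $Q$ and $d$ are monotone, so it suffices to consider sets of size exactly $k$.

**Discussion.** A distance is of *negative type* if $d(i,j)=\|v_i-v_j\|^2$ for some Euclidean vectors $v_i$. This is the only property of $d$ that our algorithms use. The following fact is well known, and we recall the min-hash argument [7, 11].

**Proposition 1.** *The Jaccard distance is of negative type.*

*Proof.* For an ordering $\omega$ of the records, let $m_\omega(i)$ be the first record of $\mathcal D(i)$, or a special symbol if the cover is empty. A fraction $d(i,j)$ of all orderings have $m_\omega(i)\ne m_\omega(j)$. Let $v_i$ be the concatenation over all $\omega$ of the unit vectors indexed by $m_\omega(i)$, divided by $\sqrt{2\cdot n!}$. ∎

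These vectors are never computed. Let $D$ be the distance matrix of $\mathcal C$, and for $x\in\mathbb R^{\mathcal C}$ put $d(x)=\frac12x^\top Dx$. Then $d(\mathbf 1_S)=d(S)$, and expanding the squares gives
$$d(x)=\Big(\sum_j x_j\Big)\Big(\sum_j x_j\|v_j\|^2\Big)-\Big\|\sum_j x_jv_j\Big\|^2. \tag{1}$$
In particular, $d$ is concave on each hyperplane $\sum_jx_j=s$, as observed in [8].

## 4 Hardness

We first bound the achievable ratio over a candidate set, and then consider the space of all rules.

An *agreement instance* consists of a loopless multigraph $(V,E)$, nonempty finite sets $\Sigma_u$ and $\Sigma_e$ for its vertices and edges, and a map $\pi_{e,u}:\Sigma_u\to\Sigma_e$ for each endpoint $u$ of each edge $e$. An assignment chooses $\sigma_u\in\Sigma_u$ for every $u$. It satisfies an edge $e=uw$ if $\pi_{e,u}(\sigma_u)=\pi_{e,w}(\sigma_w)$. The *value* of the instance is the largest fraction of edges satisfied by an assignment.

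Gap-ETH is the hypothesis that, for some $c>0$, no randomized subexponential-time algorithm distinguishes satisfiable 3-CNF formulas from those in which every assignment violates a fraction $c$ of the clauses.

**Proposition 2** (from [3, 13, 21, 22])**.** *Fix $\nu>0$. Consider distinguishing value $1$ from value at most $\nu$, for agreement instances of size $L$ on regular bipartite multigraphs with $k$ vertices. This task is NP-hard. Under Gap-ETH it cannot be done in time $T(k)L^{o(k)}$ for any function $T$.*

*Proof.* The PCP theorem and parallel repetition, applied to Feige's regular 3SAT-5 instances, give NP-hardness for Label Cover on biregular bipartite graphs [3, 13, 22]. Label Cover is the special case in which one map on each edge is the identity.

Let the left and right degrees be $a$ and $b$. Make $a$ copies of each left vertex and $b$ copies of each right vertex, and replace each edge by all $ab$ edges between the copies of its endpoints. The new graph is $ab$-regular. Copying an assignment preserves the satisfied fraction, and keeping one random copy of each vertex preserves it in expectation. So the value is unchanged.

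Manurangsi [21, Theorem 9 with $t=2$] proves the Gap-ETH statement for regular multigraphs that need not be bipartite. His right vertices, which have degree two, are our edges, and his weak agreement value is our value. Pass to the bipartite double cover. This doubles $k$ and preserves value $1$. Given an assignment of the cover, keep one of the two copies of each vertex independently at random. An edge with $j$ satisfied copies is then satisfied with probability at least $j/4$. Hence the value at most doubles, and we start from soundness $\nu/2$. ∎

**Proposition 3.** *Fix $\delta\in(0,1)$ and $\lambda>0$.*

*(a) Approximating Problem 1 with ratio $1-(1-\delta)/k$ is NP-hard.*

*(b) Under Gap-ETH, this ratio cannot be achieved in time $T(k)L^{o(k)}$ for any $T$. In particular, no approximation scheme has ratio $1-\varepsilon$ and running time $T(1/\varepsilon)L^{o(1/\varepsilon)}$.*

*Proof.* Fix an integer $p>3/\delta$ and put $\nu=1/(8p^4)$. Take an instance from Proposition 2 with $k$ vertices and degree $\Delta$, so that $|E|=k\Delta/2$. The budget will be $k$.

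*Encoding.* By König's theorem, $E$ splits into perfect matchings $E_1,\dots,E_\Delta$. Let $\operatorname{sgn}(u)$ be $+1$ on one side of the graph and $-1$ on the other. Let $H=2^m$ be the least power of two with $m\ge1$ and $H\ge\sum_e|\Sigma_e|$. Give the pairs $(e,b)$, $b\in\Sigma_e$, distinct codes $c(e,b)\in\mathbb F_2^m$.

There is one candidate $r=(u,a)$ for each $u\in V$ and $a\in\Sigma_u$. For $j\in[\Delta]$ and $z\in\mathbb F_2^m$, let $e$ be the edge of $E_j$ at $u$ and define
$$f_r(j,z)=\operatorname{sgn}(u)\,(-1)^{\,c(e,\pi_{e,u}(a))\cdot z}.$$
Inner products of such functions are averages over $(j,z)$, so $\|f_r\|=1$.

*The dataset.* Each candidate has its own item, which is its whole body. We can therefore prescribe the covers freely. There are three kinds of records.

1. For each $(j,z)$ there are $4p$ records, covered by the candidates with $f_r(j,z)=1$.
2. For each $u\in V$ there are $\Delta H$ records, covered by the candidates at $u$.
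3. There are $pkR$ records covered by all candidates, where $R=(4p+k)\Delta H$ is the number of records of the first two kinds.

All multiplicities are even. Label half of each group $0$ and the other half $1$, so that all qualities are zero. The construction takes polynomial time.

For candidates $r,r'$ at vertices $u,u'$, put
$$h(r,r')=\frac{|\mathcal D(r)\triangle\mathcal D(r')|}{2p\Delta H}=1-\langle f_r,f_{r'}\rangle+\frac1p\,\mathbb 1[u\ne u'].$$
Let $S$ be a set of $k$ candidates. Let $n_u$ count its members at $u$, and let $n_{e,u,b}$ count its members $(u,a)$ with $\pi_{e,u}(a)=b$. Put $A=(1+1/p)\binom k2$. Summing over pairs gives
$$h(S)=A-\frac1p\sum_u\binom{n_u}2+\frac12\Big(k-\Big\|\sum_{r\in S}f_r\Big\|^2\Big). \tag{2}$$
Distinct characters of $\mathbb F_2^m$ are orthonormal, and the two ends of an edge have opposite signs. Hence
$$\Big\|\sum_{r\in S}f_r\Big\|^2=\frac1\Delta\sum_{e=uw}\ \sum_{b\in\Sigma_e}(n_{e,u,b}-n_{e,w,b})^2. \tag{3}$$

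*Value one.* Let $\sigma$ satisfy every edge and take $S=\{(u,\sigma_u):u\in V\}$. Every $n_u$ equals one and (3) vanishes. So $h(S)=A+k/2$.

*Value at most $\nu$.* Let $S$ be any set of $k$ candidates. For $e=uw$ put
$$\mu_e=\sum_b\min(n_{e,u,b},n_{e,w,b})\le\min(n_u,n_w).$$
Integers satisfy $(\alpha-\beta)^2\ge|\alpha-\beta|=\alpha+\beta-2\min(\alpha,\beta)$, and $\sum_{e=uw}(n_u+n_w)=\Delta k$. So (3) is at least $k-\frac2\Delta\sum_e\mu_e$, and (2) gives
$$h(S)\le A-\frac1p\sum_u\binom{n_u}2+\frac1\Delta\sum_e\mu_e. \tag{4}$$

Call $u$ heavy if $n_u>2p$. The edges at a heavy vertex $u$ contribute at most $n_u\le\frac1p\binom{n_u}2$ to the last term of (4). The middle term cancels these contributions.

Now give each vertex with $n_u\ge1$ an independent uniform choice among its $n_u$ selected values, and assign the other vertices arbitrarily. An edge with $\mu_e>0$ and no heavy endpoint is satisfied with probability at least $1/(4p^2)$. There are thus at most $4p^2\nu|E|$ such edges, and each has $\mu_e\le2p$. It follows that
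$$h(S)\le A+\frac{8p^3\nu|E|}{\Delta}=A+\frac k{2p}.$$

*The gap.* The two bounds on $h$ have ratio
$$\frac{A+k/(2p)}{A+k/2}=1-\frac{1-1/p}{(1+1/p)(k-1)+1}\le1-\frac{1-2/p}k.$$
The union of any two covers has between $pkR$ and $(pk+1)R$ records. If the value is one, the optimum of Problem 1 is therefore at least
$$\tau=\frac{2p\Delta H\lambda\,(A+k/2)}{(pk+1)R}.$$
If the value is at most $\nu$, the optimum is at most
$$\Big(1+\frac1{pk}\Big)\Big(1-\frac{1-2/p}k\Big)\tau\le\Big(1-\frac{1-3/p}k\Big)\tau<\Big(1-\frac{1-\delta}k\Big)\tau.$$
An algorithm with the stated ratio distinguishes the two cases, so Proposition 2 applies. For the claim on approximation schemes, take $\delta=1/2$ and $\varepsilon=1/(2k)$. ∎

Zhang and Gionis motivate candidate sets by the hardness of several counting and mining tasks. The next result shows that the objective itself is inapproximable without them. It uses a standard encoding of independent sets by conjunctions, as in work on the maximum box problem [12].

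**Proposition 4.** *Fix $k$, $\lambda\ge0$ and $\gamma>0$. Unless P = NP, no algorithm polynomial in the size of the dataset maximizes $F$ over all rules with ratio $|I|^{-1/2+\gamma}$.*

*Proof.* Take a graph with vertex set $I$, $|I|=m$, and at least one edge. Create a positive record $I\setminus\{u\}$ for each vertex $u$, and $K=4m^8$ negative records $I\setminus\{u,w\}$ for each edge $uw$. Then $n\le Km^2$ and $\Lambda=\ln(n/m)\ge1$. A rule with body $I\setminus U$ covers $|U|$ positive records, and $K$ negative records for each edge inside $U$.

If $U$ is independent, the quality is $\Lambda\sqrt{|U|}$ with the positive head and zero with the negative head.

Otherwise, the positive share $a$ of the cover and the positive share $a_0=m/n$ of the dataset both lie in $[0,m/K]$. The KL divergence is at most the $\chi^2$ divergence, which is
$$\frac{(a-a_0)^2}{a_0(1-a_0)}\le\frac{2mn}{K^2}.$$
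The quality is then at most $2mn^{3/2}/K^2\le2m^4/\sqrt K=1$.

The optimum is thus at least $\Lambda\sqrt\alpha$, where $\alpha$ is the independence number. Given a solution $S$, let $U$ be the largest nonempty independent set encoded by one of its rules, or a single vertex if there is none. Then $F(S)\le(k+\lambda k^2)\Lambda\sqrt{|U|}$. The stated ratio would give $|U|=\Omega(m^{-1+2\gamma}\alpha)$. But approximating the independence number within a factor $m^{1-\gamma}$ is NP-hard [24]. ∎

## 5 Algorithm

Let $S$ be a partial solution with $s=k-|S|$ free slots, and write $S+i$ for $S\cup\{i\}$. Its fractional completions form the polytope
$$P_S=\Big\{x\in[0,1]^{\mathcal C}:\ x_j=0\text{ for }j\in S,\ \ \sum_jx_j=s\Big\}.$$
Let $g_j=q_j+\lambda\sum_{i\in S}d(i,j)$, which for $j\notin S$ is the marginal gain of $j$. For $s\ge1$ and $x\in P_S$, define the score
$$\Phi(S,x)=F(S)+\sum_jg_jx_j+\lambda\Big(1-\frac1s\Big)d(x). \tag{5}$$
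For $s=0$ put $\Phi(S,0)=F(S)$.

The score is the expected objective if the free slots are filled by $s$ independent draws from the distribution $x/s$, counting repeated rules with multiplicity. We must do equally well with distinct rules. The following identity describes the effect of fixing one rule.

**Lemma 1.** *Let $s\ge2$ and $x\in P_S$. Translate the vectors $v_j$ so that $\sum_jx_jv_j=0$, and define the affine function*
$$\ell(z)=F(S)+\sum_jz_j\big(g_j+\lambda(s-1)\|v_j\|^2\big).$$
*Then $\Phi(S,x)=\ell(x)$. Moreover, for every $i\notin S$ and $x'\in P_{S+i}$,*
$$\Phi(S+i,x')\ \ge\ \ell(e_i+x')+\lambda\Big(\|v_i\|^2-\Big\|v_i+\sum_jx'_jv_j\Big\|^2\Big), \tag{6}$$
*where $e_i$ is the $i$-th unit vector.*

*Proof.* By (1), $d(x)=s\sum_jx_j\|v_j\|^2$, which gives the first claim.

For the second, put $w=\sum_jx'_jv_j$ and $W=\sum_jx'_j\|v_j\|^2$. By definition,
$$\Phi(S+i,x')=F(S)+g_i+\sum_jg_jx'_j+\lambda\sum_jx'_jd(i,j)+\lambda\,\frac{s-2}{s-1}\,d(x').$$
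Since $\sum_jx'_j=s-1$, we have
$$\sum_jx'_jd(i,j)=(s-1)\|v_i\|^2+W-2\langle v_i,w\rangle,\qquad d(x')=(s-1)W-\|w\|^2.$$
Substituting,
$$\Phi(S+i,x')=\ell(e_i+x')-\lambda\Big(2\langle v_i,w\rangle+\frac{s-2}{s-1}\|w\|^2\Big).$$
The bracket is at most $2\langle v_i,w\rangle+\|w\|^2=\|v_i+w\|^2-\|v_i\|^2$. ∎

Algorithm 1 fixes one rule at a time and rescales the remaining weights.

> **Algorithm 1: Round$(S,x)$**
>
> **Input:** a partial solution $S$ and $x\in P_S$.
> **Output:** $k$ distinct rules.
>
> 1. While $s=k-|S|\ge1$:
>    1. For each $i$ with $x_i>0$, let $x^i=c_i(x-x_ie_i)$, where $c_i=\frac{s-1}{s-x_i}$ if $s\ge2$ and $c_i=0$ if $s=1$.
>    2. Among these, choose $i$ maximizing $\Phi(S+i,x^i)$.
>    3. Set $S\gets S+i$ and $x\gets x^i$.
> 2. Return $S$.

**Theorem 1.** *On input $(S,x)$, Algorithm 1 returns a set of $k$ distinct rules of value at least $\Phi(S,x)$. Given the vector $Dx$, it needs $O(Nk)$ arithmetic operations and distance evaluations.*

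*Proof.* As $x_i\le1$, we have $0\le c_i\le1$. The entries of $x^i$ sum to $s-1$, so $x^i\in P_{S+i}$. For the value, it suffices to show that no iteration lowers the score.

If $s=1$, then $\Phi(S,x)=\sum_ix_iF(S+i)$ is an average of the available values.

Let $s\ge2$ and use the notation of Lemma 1. Since $\sum_jx_jv_j=0$,
$$v_i+\sum_jx^i_jv_j=(1-c_ix_i)\,v_i.$$
This vector is no longer than $v_i$. So (6) gives $\Phi(S+i,x^i)\ge\ell(z^i)$, where $z^i=e_i+x^i$.

We claim that $x$ is a convex combination of the points $z^i$. Comparing coordinates shows that
$$z^i-x=t_i(se_i-x),\qquad t_i=\frac{1-x_i}{s-x_i}.$$
If some $x_i=1$, then $z^i=x$. Otherwise every $t_i$ is positive, and
$$\sum_{i:\,x_i>0}\frac{x_i}{t_i}(z^i-x)=\sum_ix_i(se_i-x)=0.$$
This proves the claim. As $\ell$ is affine, some $i$ has $\ell(z^i)\ge\ell(x)=\Phi(S,x)$.

For the running time, maintain the vectors $g$ and $Dx$. When $s\ge2$,
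$$\Phi(S+i,x^i)=F(S)+g_i+c_i\big(g\cdot x-g_ix_i+\lambda(Dx)_i\big)+\lambda\frac{s-2}{s-1}c_i^2\big(d(x)-x_i(Dx)_i\big).$$
When $s=1$ the score is $F(S)+g_i$. All scores of one iteration therefore take $O(N)$ operations, without forming the vectors $x^i$. The updates $g\gets g+\lambda De_i$ and $Dx\gets c_i(Dx-x_iDe_i)$ use one column of $D$. ∎

The current $x$ is always a restriction of the initial vector, normalized to sum to $s$. So all numbers have polynomial length.

It remains to choose the initial vector. By (1), $\Phi(S,\cdot)$ is a concave quadratic function on $P_S$. A rational concave quadratic function can be maximized exactly in polynomial time over the base polytope of any matroid given by an independence oracle, and in particular over $P_S$; see [8, Sections 2 and 3]. The fast variant uses Frank–Wolfe steps [14] instead.

> **Algorithm 2: Selecting a diverse rule set**
>
> **Input:** candidates $\mathcal C$, budget $k$, weight $\lambda$, and for the fast variant $\varepsilon\in(0,1)$.
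> **Output:** $k$ distinct rules.
>
> 1. Let $G(x)=\Phi(\emptyset,x)=q\cdot x+\lambda(1-1/k)\,d(x)$.
> 2. *Exact variant:* let $x$ maximize $G$ over $P_\emptyset$.
> 3. *Fast variant:* let $x$ be the indicator of any $k$ candidates. For $t=0,\dots,\lceil16/\varepsilon\rceil-1$, let $b$ be the indicator of $k$ largest entries of $\nabla G(x)$, and set $x\gets x+\frac2{t+2}(b-x)$.
> 4. Return Round$(\emptyset,x)$.

**Theorem 2.** *Algorithm 2 is deterministic, and its output $S$ satisfies the following for every $O\subseteq\mathcal C$ with $|O|\le k$.*

*(a) The exact variant runs in polynomial time, and*
$$F(S)\ \ge\ Q(O)+\Big(1-\frac1k\Big)\lambda d(O)\ \ge\ \Big(1-\frac1k\Big)F(O).$$

*(b) The fast variant uses $O(Nk/\varepsilon)$ arithmetic operations and distance evaluations, and*
$$F(S)\ \ge\ (1-\varepsilon)\Big(Q(O)+\Big(1-\frac1k\Big)\lambda d(O)\Big).$$

*Proof.* We may assume $|O|=k$. The maximum $G^*$ of $G$ over $P_\emptyset$ is at least $G(\mathbf 1_O)=Q(O)+(1-1/k)\lambda d(O)$. Theorem 1 gives $F(S)\ge G(x)$, which proves (a).

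For (b) we show $G(x)\ge(1-\varepsilon)G^*$. We follow the usual analysis [18], bounding the curvature in terms of $G^*$. For $x,b\in P_\emptyset$,
$$d(b-x)=d(b)+d(x)-x^\top Db\ \ge\ -d(b)-d(x)-x^\top Db=-4\,d\Big(\frac{x+b}2\Big).$$
Since $(x+b)/2\in P_\emptyset$ and $q\ge0$, it follows that $\lambda(1-1/k)\,d(b-x)\ge-4G^*$.

The chosen $b$ maximizes $\nabla G(x)\cdot b$ over $P_\emptyset$. By concavity, $\nabla G(x)\cdot(b-x)\ge G^*-G(x)$. Expanding the quadratic function $G$ therefore gives
$$G\big(x+\gamma(b-x)\big)\ge G(x)+\gamma\big(G^*-G(x)\big)-4\gamma^2G^*\qquad(0\le\gamma\le1).$$
Let $\rho_t$ be the value of $G^*-G(x)$ after $t$ steps. We claim that $\rho_t\le16G^*/(t+2)$. This holds for $t=0$, and by induction
$$\rho_{t+1}\le\frac t{t+2}\,\rho_t+\frac{16G^*}{(t+2)^2}\le\frac{16(t+1)G^*}{(t+2)^2}\le\frac{16G^*}{t+3}.$$
So the final error is at most $\varepsilon G^*$. Each step selects $k$ largest entries in time $O(N)$ and updates $Dx$ using $k$ columns of $D$. ∎

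Theorem 2 makes no assumption on how the candidates were produced. Algorithm 2 can thus replace the second greedy run of [23], whose first run fixes $k$ and collects $N\le km$ candidates, $m$ per iteration. Given the covers, a distance takes time $O(n)$. With $\varepsilon=\eta/k$ we obtain ratio $1-(1+\eta)/k$ in $O(k^3mn/\eta)$ operations. For fixed $\eta$, this equals the bound stated in [23] for the run being replaced.

Starting from a nonempty partial solution trades time for accuracy.

**Theorem 3.** *For every integer $0\le t\le k-1$, Problem 1 can be approximated deterministically in time $N^t\operatorname{poly}(L)$ with ratio*
$$1-\frac{k-t-1}{k(k-1)}.$$
*In particular, ratio $1-\varepsilon$ is achievable in time $N^{\lceil1/(4\varepsilon)\rceil}\operatorname{poly}(L)$.*

*Proof.* For each set $S$ of $t$ candidates, maximize $\Phi(S,\cdot)$ over $P_S$ and apply Algorithm 1. Return the best result.

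Let $O$ be an optimal set of size $k$ and put $s=k-t$. By averaging, some $s$-subset $O'$ of $O$ has $d(O')\le\frac{s(s-1)}{k(k-1)}d(O)$. By Theorem 1, the result has value at least
$$\Phi(O\setminus O',\mathbf 1_{O'})=F(O)-\frac\lambda s\,d(O')\ge\Big(1-\frac{s-1}{k(k-1)}\Big)F(O).$$
For the last claim take $t=\max\{0,\lceil(k-1)(1-\varepsilon k)\rceil\}$. Then $k-t-1\le\varepsilon k(k-1)$. Also $t\le\lceil1/(4\varepsilon)\rceil$, because $k(1-\varepsilon k)\le1/(4\varepsilon)$. ∎

Taking $t=\lceil\delta(k-1)\rceil$ gives ratio $1-(1-\delta)/k$. So for fixed $\delta$, both lower bounds in Proposition 3(b) are tight up to a constant factor in the exponent.

Finally, one may wish to limit the number of rules for each class. This is a matroid constraint. Rescaling may then leave the feasible polytope, but the same score works if the completion is optimized again at each step. The analysis uses the following result [2, Theorem 4.2]: for every matroid, the polynomial $\sum_B\prod_{j\in B}\xi_j$, summed over its bases $B$, has a concave logarithm on the positive orthant.

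**Theorem 4.** *Let $d$ be any rational distance of negative type on $\mathcal C$, let $q\ge0$, and let a matroid of rank $k\ge2$ on $\mathcal C$ be given by an independence oracle. A deterministic polynomial-time algorithm finds a basis $S$ such that*
$$F(S)\ge q\cdot x+\Big(1-\frac1k\Big)\lambda d(x)$$
*for every $x$ in the base polytope. In particular, it has ratio $1-1/k$.*

*Proof.* For an independent set $S$, redefine $P_S$ as the base polytope of the matroid contracted by $S$, with zero coordinates on $S$. This is a subset of the earlier $P_S$, so Lemma 1 still applies. Put $\Phi^*(S)=\max_{x\in P_S}\Phi(S,x)$.

Start with $S=\emptyset$. While $S$ is not a basis, let $J=\{i\notin S:S+i\text{ is independent}\}$ and add an $i\in J$ that maximizes $\Phi^*(S+i)$. This solves at most $Nk$ concave quadratic programs. It suffices to prove that
$$\max_{i\in J}\Phi^*(S+i)\ge\Phi(S,x)\qquad\text{for all }x\in P_S, \tag{7}$$
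since the final basis then has value at least $\Phi^*(\emptyset)$.

For $s=1$, (7) follows by averaging, as in Theorem 1. Let $s\ge2$. By continuity we may take $x$ in the relative interior of $P_S$. Its support is then $J$, and we ignore all other coordinates. Below, $B$ ranges over the bases of the contracted matroid.

*A distribution with mean $x$.* Consider
$$\psi(\theta)=\ln\sum_B\exp\big(\theta\cdot(\mathbf 1_B-x)\big)$$
on the linear span of the vectors $\mathbf 1_B-x$. Since $x$ is in the relative interior, $\psi(\theta)\ge c\|\theta\|$ on this span for some $c>0$. So $\psi$ has a minimizer $\theta$ there. Put $\xi_j=e^{\theta_j}$, and draw $B$ with probability proportional to $\prod_{j\in B}\xi_j$. The gradient $\mathbb E[\mathbf 1_B]-x$ of $\psi$ lies in the span and is orthogonal to it. Hence $\mathbb E[\mathbf 1_B]=x$.

*Its covariance.* Let $\Gamma$ be the covariance matrix of $\mathbf 1_B$, let $X=\operatorname{diag}(x)$, and let $Z(\xi)=\sum_B\prod_{j\in B}\xi_j$. As $Z$ is multilinear,
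$$\xi_i\xi_j\,\partial_i\partial_j\ln Z=\Gamma_{ij}-X_{ij}.$$
Log-concavity gives $\Gamma\preceq X$. So the positive semidefinite matrix $X^{-1/2}\Gamma X^{-1/2}$ has operator norm at most one.

*Conditioning.* For $i\in J$ let $z^i=\mathbb E[\mathbf 1_B\mid i\in B]$. Then $z^i-e_i\in P_{S+i}$, and
$$\sum_i\frac{x_i}s\,z^i=\frac1s\,\mathbb E\big[|B|\,\mathbf 1_B\big]=x.$$
Center the vectors $v_j$ as in Lemma 1, and let $M$ be the matrix with these vectors as rows. Since $\Gamma_{ij}=x_iz^i_j-x_ix_j$ and $\sum_jx_jv_j=0$, row $i$ of $\Gamma M$ is $x_i\sum_jz^i_jv_j$. Therefore, with Frobenius norms,
$$\sum_ix_i\Big\|\sum_jz^i_jv_j\Big\|^2=\big\|(X^{-1/2}\Gamma X^{-1/2})\,X^{1/2}M\big\|_F^2\le\big\|X^{1/2}M\big\|_F^2=\sum_ix_i\|v_i\|^2.$$
Apply (6) with $x'=z^i-e_i$ and average with weights $x_i/s$. By the last display, the correction terms have nonnegative average. Hence
$$\sum_i\frac{x_i}s\,\Phi^*(S+i)\ge\sum_i\frac{x_i}s\,\ell(z^i)=\ell(x)=\Phi(S,x),$$
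which proves (7). ∎

Cevallos et al. [8, Remark 3] observe that under a cardinality constraint, with all distances equal to one, the ratio between the integral and fractional maxima of $d$ tends to $1-1/k$ as $N\to\infty$. Theorem 4 shows that this is the worst case. The integrality gap of their relaxation is thus exactly $1-1/k$ for every rank $k\ge2$.

## 6 Conclusion

Selecting $k$ diverse rules from a candidate set admits ratio $1-1/k$ in polynomial time, and the coefficient of $1/k$ cannot be lowered unless P = NP. This improves the ratio $1/2$ of Zhang and Gionis and the ratio $1-2/k$ of local search. Under Gap-ETH, the best approximation scheme has exponent $\Theta(1/\varepsilon)$.

Our results concern the worst-case value of the objective, and we have not measured their effect on predictive accuracy. The hard instances of Proposition 3 use adversarial candidates that overlap heavily. It remains open whether a better ratio is possible for candidates drawn by a specific sampler, or when some $k$ candidates are known to have disjoint covers.

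## References

Numbered statements from [2, 8, 17, 21] refer to the arXiv versions.

[1] A. Abboud, V. Cohen-Addad, E. Lee, P. Manurangsi. Improved approximation algorithms and lower bounds for search-diversification problems. ICALP 2022.

[2] N. Anari, S. Oveis Gharan, C. Vinzant. Log-concave polynomials I: Entropy and a deterministic approximation algorithm for counting bases of matroids. *Duke Mathematical Journal* 170, 2021. arXiv:1807.00929.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45, 1998.

[4] A. Asadpour, M. Goemans, A. Mądry, S. Oveis Gharan, A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman problem. SODA 2010.

[5] A. Borodin, H. C. Lee, Y. Ye. Max-sum diversification, monotone submodular functions and dynamic updates. PODS 2012.

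[6] K. R. W. Brewer. A simple procedure for sampling πpswor. *Australian Journal of Statistics* 17, 1975.

[7] A. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

[8] A. Cevallos, F. Eisenbrand, R. Zenklusen. Max-sum diversity via convex programming. SoCG 2016. arXiv:1511.07077.

[9] A. Cevallos, F. Eisenbrand, R. Zenklusen. Local search for max-sum diversification. SODA 2017. arXiv:1607.04557.

[10] A. Cevallos, F. Eisenbrand, R. Zenklusen. An improved analysis of local search for max-sum diversification. *Mathematics of Operations Research* 44(4):1494–1509, 2019.

[11] M. Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.

[12] J. Eckstein, P. Hammer, Y. Liu, M. Nediak, B. Simeone. The maximum box problem and its application to data analysis. *Computational Optimization and Applications* 23, 2002.

[13] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45, 1998.

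[14] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3, 1956.

[15] S. Gabler. A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement. *Biometrika* 68, 1981.

[16] S. Gollapudi, A. Sharma. An axiomatic approach for result diversification. WWW 2009.

[17] T. Hanaka, M. Kiyomi, Y. Kobayashi, Y. Kobayashi, S. Kumabe, K. Kurita, Y. Otachi. Frameworks to design approximation algorithms for finding diverse solutions in combinatorial problems. arXiv:2201.08940. Preliminary version in AAAI 2023.

[18] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. ICML 2013.

[19] H. Lakkaraju, S. Bach, J. Leskovec. Interpretable decision sets: A joint framework for description and prediction. KDD 2016.

[20] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM* 41, 1994.

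[21] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). SODA 2020. arXiv:1910.11850.

[22] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing* 27, 1998.

[23] G. Zhang, A. Gionis. Diverse rule sets. KDD 2020. arXiv:2006.09890.

[24] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 2007.
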